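# Online PCA with Optimal Regret for Every Spectrum Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online Principal Component Analysis (PCA), an algorithm picks a random $k$-dimensional subspace of $\mathbb R^n$ in each trial and pays the compression loss of the next instance. The optimal regret is known as a function of the number of trials, and as a function of the loss of the best subspace. We determine it as a function of a budget on the entire spectrum of the data.

Suppose that the instances are positive semidefinite with spectral norm at most one, that the number of trials is unrestricted, and that the $i$-th largest eigenvalue of the sum of the instances is at most $\mu_i$. For all $n$, $k$ and $\mu$, we give an explicit formula for the minimax regret, up to universal constant factors. The lower bound uses only data points in the unit ball. One algorithm, which knows only $n$ and $k$, attains the formula for all budgets simultaneously.

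One of the three terms of the formula is absent for diagonal instances, and it can exceed the other two by an unbounded factor. As an application, an algorithm with $1\le r\le k$ extra dimensions has minimax regret $\Theta((k^2/r)\ln\Gamma)$ on $T$ points of the unit ball, provided that $\Gamma=\min\{n/k,\,Tr^2/k^3\}$ exceeds a universal constant.

**Keywords:** online learning, PCA, minimax regret, covariance spectrum, parameter-free algorithms

## 1. Introduction

Uncentered PCA compresses points $x_t\in\mathbb R^n$ with a projection matrix $P$ of rank $k$. The loss on a point is $\|x_t-Px_t\|^2=\operatorname{tr}((I-P)X_t)$, where $X_t=x_tx_t^\top$. The same loss makes sense for any instance matrix with $0\preceq X_t\preceq I$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the covariance matrix $C=\sum_tX_t$, and let $m=n-k$. The best subspace has gain $B_G=\sum_{i\le k}\lambda_i$ and loss $B_L=\sum_{i>k}\lambda_i$.

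An online algorithm must choose its subspace before seeing $X_t$. Its regret is its expected total loss minus $B_L$. Two tuned versions of the Matrix Exponentiated Gradient algorithm, Loss MEG and Gain MEG, have regret

$$O\Big(\sqrt{B_L\,m\ln\tfrac nm}+m\ln\tfrac nm\Big)\qquad\text{and}\qquad O\Big(\sqrt{B_G\,k\ln\tfrac nk}\Big),\tag{1.1}$$

respectively (Warmuth and Kuzmin, 2008; Nie, Kotłowski and Warmuth, 2016). Nie et al. show that the first bound is optimal for a given loss budget. They also derive the optimal time dependent bounds from (1.1).

Their reason for studying loss budgets is that PCA is applied to data with structure. But $B_L$ records little of this structure. It is the same whether the loss comes from a few directions that rival the top $k$, or from weak noise spread over many directions. In the second case $B_L$ can be linear in the number of trials even though the best subspace is easy to find.

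We therefore give the adversary a *spectrum budget* $\mu_1\ge\dots\ge\mu_n\ge0$ and require $\lambda_i\le\mu_i$ for all $i$. What is the minimax regret? Can it be attained without knowing $\mu$?

The answer is a sum over the scales $s\in\mathcal D=\{1,2,4,\dots\}$. For a spectrum $\lambda$, extended by $\lambda_i=0$ for $i>n$, put

$$N(s)=\#\{i:\lambda_i\ge s\},\qquad G(s)=\sum_{i\le k}\min\{\lambda_i,s\},\qquad \kappa(s)=\sum_{k<i\le k+G(s)}\min\{\lambda_i,1\}.$$

For an integer $N>k$ define

$$j=\min\{k,N-k\},\qquad H=\ln(N/j),\qquad f(s,N)=j\min\{s,\sqrt{sH}\}.\tag{1.2}$$

Note that $H\ge\ln2$. For $N\le k$ let $f(s,N)=0$. Our formula is $\Psi(\lambda)=E+F+K$, where

$$E=m\ln\frac{n}{m+\sum_{i\le k}e^{-\lambda_i}},\qquad F=\sum_{s\in\mathcal D}f(s,N(s)),\qquad K=\sum_{s\in\mathcal D}\frac{\kappa(s)}s.\tag{1.3}$$

We prove that the minimax regret under budget $\mu$, with no limit on the number of trials, is $\Theta(\Psi(\mu))$. We also give one algorithm with regret $O(\Psi(\lambda))$ on every sequence.

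The term $E$ pays for discovering the top directions. The term $F$ pays, at each scale, for selecting $k$ of the $N(s)$ directions that reach it. The term $K$ pays for the rotation of the top directions by noise.

### 1.1 Related Work and Our Contribution

The closest results are the bounds (1.1) and the lower bounds of Nie et al. (2016). For $k=1$, Allen-Zhu and Li (2017) give bounds in terms of $\lambda_1$. Steinhardt and Liang (2014) adapt MEG to the variance and path length of the instances. Garber (2019) obtains polylogarithmic regret for adversarially perturbed stochastic data with an eigengap. Buzaglo et al. (2026) come within logarithmic factors of the time dependent bounds with linear memory.

For i.i.d. data, the excess risk of PCA has been bounded in terms of the whole spectrum (Reiss and Wahl, 2020). In the expert setting, Gofer et al. (2013) replace the number of experts by the number that ever lead, which is similar in spirit to our use of $N(s)$. We know of no earlier matching bounds for general spectra of adversarial sequences.

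Our results show that $\Psi$ is, up to a constant factor, the pointwise smallest regret guarantee that is a monotone function of the spectrum. It implies (1.1) without tuning and can be polynomially smaller. Earlier lower bounds use diagonal instances. We show that diagonal instances have minimax regret $\Theta(E+F)$, so a non-commuting construction is necessary for $K$.

Several of our tools come from earlier work:

- The upper bound uses the smoothing view of online learning (Abernethy et al., 2014) and the polynomial links of the $p$-norm algorithms (Gentile, 2003).
- Lemma B.1 adapts a counting argument for elliptical potentials (Lattimore and Szepesvári, 2020, Exercise 19.3).
- The lower bound for $F$ runs the tournaments of Nie et al. at many scales.
- The lower bound for $K$ perturbs the current leader in an orthogonal direction, as in the quadratic games of Abernethy et al. (2008).

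### 1.2 Outline of the Paper

Section 2 describes the algorithm. Section 3 bounds its regret and compares the bound with (1.1). Section 4 gives the lower bounds and the application to extra dimensions. The longer proofs are in the appendices.

## 2. The Online Algorithm

Throughout, $1\le k<n$, and the instances are real symmetric matrices with $0\preceq X_t\preceq I$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if both directions hold.

We identify a random rank $k$ projection with its mean $P_t$, which depends on the earlier instances. The possible means are exactly the matrices with $0\preceq P_t\preceq I$ and $\operatorname{tr}P_t=k$ (Warmuth and Kuzmin, 2008). We also allow $\operatorname{tr}P_t<k$, since adding a multiple of $I-P_t$ restores the trace and cannot decrease the gain. Let $C_t=X_1+\dots+X_t$, and let $S(C)$ be the sum of the $k$ largest eigenvalues of $C$. The regret is

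$$\mathcal R=S(C_T)-\sum_{t=1}^T\operatorname{tr}(P_tX_t).$$

The algorithm applies a smoothed step function to the eigenvalues of $C_{t-1}$. For $H\ge\ln2$ let

$$\rho_H(y)=\tfrac12(1+y)_+^{1+H}\quad(y\le0),\qquad \rho_H(y)=1-\rho_H(-y)\quad(y\ge0).$$

This function is continuously differentiable and rises from 0 to 1 on $[-1,1]$. Distinguishing whether $1-|y|\ge1/e$ gives

$$\rho_H'\lesssim H\big(\min\{\rho_H,1-\rho_H\}+e^{-H}\big).\tag{2.1}$$

We use two prediction rules.

**Ramp rule $(s,\bar N)$.** Take $j$ and $H$ from (1.2) with $N=\bar N$, and let $w=\frac14\min\{s,\sqrt{sH}\}$. Predict with

$$P_t=\rho_H\big((C_{t-1}-\tau I)/w\big),\qquad\text{where $\tau$ is chosen so that }\operatorname{tr}P_t=k.$$

By continuity, such a $\tau$ exists within distance $w$ of $\lambda_{k+1}(C_{t-1})$. The matrix $P_t$ does not depend on the choice, since its eigenvalues are monotone in $\tau$ and their sum is fixed.

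**Threshold rule $(s)$.** Predict with $P_t=\rho_1((C_{t-1}-4sI)/s)$. Its trace is at most $k$ whenever $\lambda_{k+1}(C_{t-1})\le3s$.

Let $s_0$ be the least power of two that is at least $\max\{4,\ln(n/m)\}$. Define the grid

$$\mathcal N=\{k+2^a:a\ge0,\ 2^a<k\}\cup\{2^{2^a}k:a\ge0\},$$

where $a$ is an integer. In trial $t$, the **Spectral Ramp** algorithm proceeds as follows.

1. If $\lambda_{k+1}(C_{t-1})<s_0$, it uses the *opening rule*. For $k\le n/2$ this is the threshold rule $(s_0)$. For $k>n/2$ it is Loss MEG with learning rate 1, recalled in Appendix A.
2. Otherwise it finds $s\in\mathcal D$ with $s\le\lambda_{k+1}(C_{t-1})<2s$. It counts the eigenvalues of $C_{t-1}$ that are at least $s/4$ and rounds this count up to $\bar N\in\mathcal N$. It uses the ramp rule $(s,\bar N)$ if $\bar N<2k$ or $H\le s$, and the threshold rule $(s)$ otherwise.

The algorithm has no parameters besides $n$ and $k$. Its cost per trial is that of an eigendecomposition and a one-dimensional search for $\tau$.

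## 3. Upper Bounds on the Regret

In this section, $N$, $G$, $\kappa$, $E$, $F$ and $K$ refer to the spectrum $\lambda$ of $C_T$. Let $d=\min\{k,m\}$. The following elementary facts are proved in Appendix E.

**Lemma 3.1**

(a) *$E$, $F$ and $K$ are nondecreasing in $\lambda$, and $f$ is nondecreasing in $N$. Also $\sqrt2f(s,N)\le f(2s,N)\le2f(s,N)$, and $G(cs)\le cG(s)$ for $c\ge1$.*

(b) *$\frac mnG(1)\lesssim E\le G(1)$.*

(c) *$d\min\{\lambda_k,s_0\}\lesssim E$.*

(d) *$\sum_{k<l\le2k}\ln(1+\lambda_l)\lesssim E+F$.*

### 3.1 Upper Bound on the Regret of Spectral Ramp

We interpolate the covariance matrices. For $u\in[t-1,t]$, put $X=X_t$ and $C(u)=C_{t-1}+(u-t+1)X$. On each such interval the eigenvalues and an orthonormal eigenbasis can be chosen analytically (Rellich's theorem; Kato, 1995, Chapter II). Sort the eigenvalues as $\nu_1(u)\ge\dots\ge\nu_n(u)$, and let $X_{il}$ be the entries of $X$ in the corresponding basis. Except at finitely many times,

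$$\nu_i'=X_{ii}\qquad\text{and}\qquad\sum_lX_{il}^2\le\nu_i',\tag{3.1}$$

where the inequality follows from $X^2\preceq X$. This lets us charge second order terms to the growth of eigenvalues.

Call a pair $(i,l)$ *separated* at time $u$ if $i\le k<l$ and $\nu_i\ge\max\{1,2\nu_l\}$. Define

$$V=\int_0^T\sum_{(i,l)\text{ separated}}\frac{X_{il}^2}{\nu_i}\,du.$$

This quantity does not depend on the algorithm.

The trials of step 1 form the *opening stage*. The remaining trials are divided into *stages*, which are maximal runs with the same rule and parameters. The regret of a stage $(a,b]$ is $S(C_b)-S(C_a)-\sum_{a<t\le b}\operatorname{tr}(P_tX_t)$.

**Lemma 3.2** *Let $V_{a,b}$ be the part of $V$ accumulated during $[a,b]$. The regret of a stage $(a,b]$ is $O(V_{a,b}+Z)$, where*

- *$Z=E$ for the opening stage,*
- *$Z=G(s)$ for a threshold stage,*
- *$Z=j\max\{H,\sqrt{sH}\}$ for a ramp stage.*

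**Lemma 3.3** *For every sequence, $V\lesssim E+F+K$.*

The proofs are in Appendices A and B.

**Theorem 3.4** *For every sequence with $0\preceq X_t\preceq I$, Spectral Ramp has regret $\mathcal R\lesssim\Psi(\lambda)$. If the instances commute, then $\mathcal R\lesssim E+F$.*

**Proof** We show that the values $Z$ of all stages sum to $O(E+F)$. The first claim then follows from Lemma 3.3. The second follows because $V=0$ in a common eigenbasis.

The scale $s$ never decreases, and $\bar N$ never decreases while $s$ is fixed. So each scale $s\ge s_0$ has at most one ramp stage per grid value, followed by at most one threshold stage. Rounding up to the grid at most doubles $f$. Hence every value $\bar N$ that occurs at scale $s$ satisfies

$$f(s,\bar N)\le2f(s,N(s/4))\le8f(s/4,N(s/4)).\tag{3.2}$$

A threshold stage has $j=k$ and $H>s$, so $Z\le ks=f(s,\bar N)$. A ramp stage with $H\le s$ has $Z=j\sqrt{sH}=f(s,\bar N)$. Along the grid, $j\sqrt H$ is nondecreasing, and it grows by a factor of at least $\sqrt2$ at every step except possibly the step to $2k$. By (3.2), these two kinds of stages contribute $O(F)$ in total.

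The remaining ramp stages have $\bar N=k+j<2k$ and $H>s$. For them $Z=jH\le2kHe^{-H}$. The values of $H$ on this part of the grid are at least $\ln\frac32$ apart, so scale $s$ contributes $O(kse^{-s})$. The sum over $s\ge s_0$ is of order at most

$$ks_0e^{-s_0}\le s_0\,km/n\le s_0d.$$

Such stages occur only if $\lambda_k\ge s_0$, and then $s_0d\lesssim E$ by Lemma 3.1(c). ∎

### 3.2 Comparison of the Regret Upper Bounds

Table 3.1 evaluates the bounds for $k\le n/2$ and $\lambda_1=\dots=\lambda_k=\Lambda\ge\max\{1,\sigma\}$. In every row the Gain MEG bound is $k\sqrt{\Lambda\ln(n/k)}$.

| Remaining eigenvalues | Loss MEG bound | $\Psi(\lambda)$ |
|---|---|---|
| all equal to $\sigma\ge1+\ln(n/k)$ | $\sqrt{kn\sigma}$ | $k\sqrt{\sigma\ln(n/k)}$ |
| all equal to $\sigma\le1$ | $k+\sqrt{kn\sigma}$ | $k+k\sigma\ln\min\{\Lambda,n/k\}$ |
| one equal to $\sigma\ge1+\ln k$, the rest zero | $k+\sqrt{k\sigma}$ | $k+\sqrt{\sigma\ln(k+1)}$ |

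*Table 3.1: Regret bounds for three spectra, with constants omitted.*

For example, suppose that half the energy of $T$ unit vectors lies evenly in $k$ directions and the other half is spread evenly over the rest. Both bounds (1.1) are then $\Omega(\sqrt{kT})$. For $T\ge2n(1+\ln(n/k))$, our bound is $O(k\sqrt{(T/n)\ln(n/k)})$. For $T=n$ it is $O(k\ln(n/k))$. These bounds hold for every ordering of the points.

## 4. General Lower Bounds and Optimality

Let $\mathcal R^*(\mu)$ be the minimax regret over all finite sequences of instances $x_tx_t^\top$ with $\|x_t\|\le1$ and $\lambda(C_T)\le\mu$. The algorithm may know $\mu$. Let $\mathcal R^*_{\rm diag}(\mu)$ be the same quantity when every $x_t$ is a multiple of a coordinate vector. In Section 4.1 and Appendix C, the quantities in (1.3) refer to $\mu$.

### 4.1 Spectrum Dependent Lower Bounds

We prove one lower bound for each term of $\Psi$. Each holds for all $n$, $k$ and $\mu$. The proofs are in Appendix C.

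**Theorem 4.1** $\mathcal R^*_{\rm diag}(\mu)\gtrsim E$.

**Theorem 4.2** $\mathcal R^*_{\rm diag}(\mu)\gtrsim F$.

**Theorem 4.3** $\mathcal R^*(\mu)\gtrsim K$.

Together with Theorem 3.4 and the monotonicity of $\Psi$, these give our main result.

**Corollary 4.4** *For all $1\le k<n$ and every spectrum budget $\mu$,*

$$\mathcal R^*(\mu)\asymp E+F+K\qquad\text{and}\qquad\mathcal R^*_{\rm diag}(\mu)\asymp E+F.$$

*The first formula remains true when all instances $0\preceq X_t\preceq I$ are allowed, and the second when all diagonal ones are allowed. Spectral Ramp attains both without knowing $\mu$.*

Thus, once the spectrum budget is fixed, rank one and dense instances are equally hard up to constants. Diagonal instances can be much easier. For $k=1$ and $\mu=(n,1,\dots,1)$ we get $\mathcal R^*_{\rm diag}\asymp1$ but $\mathcal R^*\asymp\ln n$.

**Corollary 4.5** *Let $\mathcal M$ be a set of spectra that is closed under decreasing eigenvalues. The minimax regret over sequences of any length with spectrum in $\mathcal M$ is $\Theta(\sup_{\mu\in\mathcal M}\Psi(\mu))$, and Spectral Ramp attains it.*

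**Proof** The upper bound is Theorem 3.4. For each $\mu\in\mathcal M$, all sequences within budget $\mu$ are allowed, so Corollary 4.4 gives the lower bound. ∎

Loss budgets and gain budgets define such sets. Hence Spectral Ramp satisfies both bounds (1.1), with the actual values of $B_L$ and $B_G$. It therefore also satisfies the optimal time dependent bounds that Nie et al. derive from them.

### 4.2 Online PCA with Extra Dimensions

Suppose that the algorithm may use $k+r$ dimensions, while the comparator still uses $k$. The extra dimensions earn an amount linear in $\lambda_{k+r}$. The term $F$ grows only like the square root of this eigenvalue, and so the $\sqrt T$ rate disappears.

**Theorem 4.6** *Let $1\le r\le k$, and suppose that $\Gamma=\min\{n/k,\,Tr^2/k^3\}$ exceeds a sufficiently large universal constant. On $T$ points of the unit ball, the minimax regret of rank $k+r$ predictions against the best rank $k$ subspace is $\Theta((k^2/r)\ln\Gamma)$.*

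The proof is in Appendix D.

## 5. Conclusion

We determined the minimax regret of online PCA under every spectrum budget, up to universal constants, and attained it with a single algorithm.

Three questions remain. A budget bounds the eigenvalues only from above, and an algorithm that is told the exact final spectrum can sometimes do better. Our lower bounds may use many trials, so we have not determined the regret under a general spectrum budget combined with a time limit. Finally, we do not know whether $\Psi$ can be attained without an eigendecomposition in each trial.

## Appendix A. Proof of Lemma 3.2

Let $p$ be continuously differentiable with antiderivative $\varphi$. Write $p_i=p(\nu_i)$ and $D_{il}=(p_i-p_l)/(\nu_i-\nu_l)$, with $D_{il}=p'(\nu_i)$ when $\nu_i=\nu_l$. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives, within each trial,

$$\frac d{du}\operatorname{tr}\varphi(C(u))=\sum_ip_iX_{ii},\qquad\frac{d^2}{du^2}\operatorname{tr}\varphi(C(u))=\sum_{i,l}D_{il}X_{il}^2.\tag{A.1}$$

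Our functions $p$ increase from 0 to 1. So $D_{il}\ge0$, and $D_{il}\le2/\nu_i$ for separated pairs. These pairs contribute $O(V_{a,b})$ to the integral of the second derivative. By symmetry, it remains to treat the non-separated pairs with $i\le l$.

**Threshold stages.** Here $p(x)=\rho_1((x-4s)/s)$. Take $\varphi(0)=0$ and $\Phi=\operatorname{tr}\varphi(C)$. An eigenvalue grows by at most 1 per trial, so $\nu_{k+1}<3s$ throughout the stage. Since $(x-4s)_+\le\varphi(x)\le(x-3s)_+$, we have $S-G(4s)\le\Phi\le S$. By Taylor's formula, the regret of the stage is at most

$$G(4s)+\int_a^b\sum_{i,l}D_{il}X_{il}^2\,du.$$

We have $D_{il}\le1/s$. If $D_{il}>0$, then $\nu_i>3s$, so $i\le k$, and also $\nu_l<5s$. If such a pair is not separated, then either $l\le k$ or $\nu_i<2\nu_l<10s$. In both cases one of its indices is at most $k$ and has eigenvalue below $10s$. Charge the pair to that index. By (3.1), the total charge is $O(G(10s)/s)$. The regret is therefore $O(G(s)+V_{a,b})$.

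**Ramp stages.** Let $\varphi(x)=\int_{-\infty}^x\rho_H(y/w)\,dy$, and define

$$\Phi(C)=\min_\tau\big[k\tau+\operatorname{tr}\varphi(C-\tau I)\big].$$

The minimizers are the values of $\tau$ for which the weights $p_i=\rho_H((\nu_i-\tau)/w)$ sum to $k$. At each time we choose one within $w$ of $\nu_{k+1}$.

Throughout the stage, $s\le\nu_{k+1}<2s+1$ and $2w\le s/4+s/4$. So the function $x\mapsto\rho_H((x-\tau)/w)$ is 0 for $x\le s/2$ and 1 for $x\ge3s$. An eigenvalue above $s/2$ was at least $s/4$ at the start of the current trial. Its index is therefore at most $\bar N$.

We first show that

$$S\le\Phi\le S+2wj.\tag{A.2}$$

By symmetry, $\varphi(x)=x_++\varphi(-|x|)$. The lower bound follows from $S=\min_\tau[k\tau+\sum_i(\nu_i-\tau)_+]$. The same identity gives $\varphi(x)\le px+2w\min\{p,1-p\}$ for $p=\rho_H(x/w)$. Hence

$$\Phi\le\sum_ip_i\nu_i+2w\sum_i\min\{p_i,1-p_i\}.$$

The first sum is at most $S$. The second is at most $\min\{k,\bar N-k\}=j$, since at most $\bar N$ weights are positive and they sum to $k$. This proves (A.2).

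Within a trial, $u\mapsto\Phi(C(u))$ is convex, being a partial minimum of a jointly convex function. It is also a minimum of functions with uniformly bounded second derivatives. It therefore has a Lipschitz derivative. At each time, the function obtained by freezing $\tau$ touches it from above. So its derivative is $\sum_ip_iX_{ii}$, and its second derivative is almost everywhere at most the expression in (A.1). By Taylor's formula and (A.2), the regret of the stage is at most

$$2wj+\int_a^b\sum_{i,l}D_{il}X_{il}^2\,du.\tag{A.3}$$

Next define

$$A_{\rm in}=\int_a^b\sum_{i\le k}(1-p_i)\nu_i'\,du,\qquad A_{\rm out}=\int_a^b\sum_{i>k}p_i\nu_i'\,du.$$

Only eigenvalues below $3s$ with index at most $\bar N$ contribute. Thus $A_{\rm in}\le3ks$ and $A_{\rm out}\le3(\bar N-k)s$, and one of the two is at most $3js$. Their difference is the change of $S-\Phi$ over the stage, which is at most $2wj$ in absolute value. So both are at most $4js$.

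The mean value theorem and (2.1) give, for $i\le l$,

$$D_{il}\lesssim\frac Hw\big(\min\{p_i,1-p_l\}+e^{-H}\big).$$

Recall that $e^{-H}\bar N=j$. We charge the non-separated pairs with $D_{il}>0$ using (3.1).

- If $k<i\le l$, then $s/2<\nu_i<3s$ and $i\le\bar N$. Charging to $i$ costs $O(\frac Hw(A_{\rm out}+e^{-H}\bar Ns))$.
- If $i\le l\le k$, then $\nu_l<3s$. Charging to $l$ costs $O(\frac Hw(A_{\rm in}+e^{-H}ks))$.
- If $i\le k<l$, then $s\le\nu_i<2\nu_l<6s$, so $l\le\bar N$. Charge to $i$ if $j=k$, and to $l$ otherwise. Only $j$ indices are charged, so this costs $O(\frac Hwjs)$.

Therefore (A.3) is $O(wj+jsH/w+V_{a,b})$. Substituting $w$ gives the claim.

**The opening stage.** For $k\le n/2$ we have $s_0=4$. The threshold analysis applies, and $G(4)\lesssim E$ by Lemma 3.1(a) and (b).

For $k>n/2$, Loss MEG maintains $W_t=I-P_t$ in the set $\mathcal W=\{W:0\preceq W\preceq I,\ \operatorname{tr}W=m\}$. It starts at $W_1=\frac mnI$. The next matrix is the projection of $\exp(\log W_t-X_t)$ onto $\mathcal W$ under the divergence $\Delta(U,W)=\operatorname{tr}(U\log U-U\log W+W-U)$.

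We use the standard analysis of Warmuth and Kuzmin (2008). The Pythagorean inequality, the Golden–Thompson inequality and $e^{-X}\preceq I-(1-e^{-1})X$ give, for every $U\in\mathcal W$,

$$(1-e^{-1})\operatorname{tr}(W_tX_t)\le\operatorname{tr}(UX_t)+\Delta(U,W_t)-\Delta(U,W_{t+1}).$$

Let $\nu$ be the spectrum at the end of the stage, and let $z=m+\sum_{i\le k}e^{-\nu_i}$. Choose $U$ in the same eigenbasis, with eigenvalues $me^{-\nu_i}/z$ for $i\le k$ and $m/z$ for $i>k$. Then $U\in\mathcal W$. Summing over the stage bounds the loss, and hence the regret, by a constant times

$$m\ln(n/z)+\sum_{i>k}\nu_i\le E+m\min\{\lambda_k,s_0+1\}\lesssim E.$$

The last step is Lemma 3.1(c). ∎

## Appendix B. Proof of Lemma 3.3

Let $Y_t=X_t^{1/2}(I+C_{t-1})^{-1}X_t^{1/2}$, so that $0\preceq Y_t\preceq I$.

**Lemma B.1** *For $0<\theta\le1$,*

$$\sum_t\operatorname{tr}(Y_t-4\theta I)_+\le2\sum_{i:\lambda_i>\theta}\min\{\lambda_i,1/\theta\}.$$

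**Proof** Let $R_t$ project onto the eigenvectors of $Y_t$ with eigenvalue above $4\theta$. Put

$$M=\sum_t\operatorname{rank}R_t,\qquad \widetilde C_t=\sum_{q\le t}X_q^{1/2}R_qX_q^{1/2}.$$

Then $\widetilde C_t\preceq C_t$, and $\widetilde C_T$ has rank and trace at most $M$. In trial $t$, the quantity $\ln\det(I+\widetilde C_t)$ increases by

$$\ln\det\big(I+R_tX_t^{1/2}(I+\widetilde C_{t-1})^{-1}X_t^{1/2}R_t\big)\ge\ln\det(I+R_tY_tR_t)\ge\tfrac12\operatorname{tr}(R_tY_t).$$

For $x\ge0$ we have $\ln(1+x)\le\min\{x,\sqrt x\}\le\theta x+\min\{x,1/\theta\}$. Hence

$$\tfrac12\sum_t\operatorname{tr}(R_tY_t)\le\theta M+\sum_{i\le M}\min\{\lambda_i,1/\theta\}\le2\theta M+\sum_{i:\lambda_i>\theta}\min\{\lambda_i,1/\theta\}.$$

The left side of the lemma equals $\sum_t\operatorname{tr}(R_tY_t)-4\theta M$, so the claim follows. ∎

**Proof of Lemma 3.3** Write $V=V_1+V_2+V_3$. The pairs with $l\le2k$ form $V_1$. Those with $l>2k$ form $V_2$ if $\nu_l>1$, and $V_3$ if $\nu_l\le1$.

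A separated pair has $\nu_i\ge(1+\nu_l)/2$. By (3.1) and Lemma 3.1(d),

$$V_1\le2\sum_{k<l\le2k}\ln(1+\lambda_l)\lesssim E+F.$$

The other two parts vanish unless $k<n/2$, so we may assume $G(1)\lesssim E$. For $g\in\mathcal D$, let $Q_g(u)$ project onto the eigenvectors with $i\le k$ and $g\le\nu_i<2g$. We refer to the pairs with such $i$ as scale $g$. By (3.1),

$$\int_0^T\operatorname{tr}(Q_gX)\,du\le\sum_{i\le k}(\min\{\lambda_i,2g\}-g)_+\le G(g).\tag{B.1}$$

In particular, scale $g$ contributes at most $G(g)/g$ to $V$. Let $N_1=(N(1)-k)_+$.

*The part $V_2$.* It vanishes unless $\lambda_{2k}>1$. In that case $G(1)=k\ge1$, and we let $\sigma$ be the largest scale with $\sigma\le\lambda_{2k}$. Charging to $i$ or to $l$ shows that scale $g$ contributes at most $\min\{G(g),2\sigma N_1\}/g$.

For $g\le\sigma$ this is at most $k\lesssim f(g,N(g))$, since $N(g)\ge2k$. For $g=\sigma g'$ with $g'\ge2$, it is at most

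$$2\min\{G(g'),N_1\}/g'\le4\kappa(g')/g'.$$

So $V_2\lesssim F+K$.

*The part $V_3$.* If $G(g)\le N_1$, then $G(g)\le2\kappa(g)$. These scales contribute $O(K)$.

Let $g_0$ be the least scale with $G(g_0)>N_1$, if there is one, and consider $g\ge g_0$. Let $\Pi$ project onto the eigenvectors with $\nu_l\le1$. During trial $t$,

$$\Pi\preceq2(I+C(u))^{-1}\preceq2(I+C_{t-1})^{-1}.$$

Since $0\preceq X^{1/2}Q_gX^{1/2}\preceq I$, every $\theta>0$ satisfies

$$\operatorname{tr}(Q_gX\Pi X)\le2\operatorname{tr}(X^{1/2}Q_gX^{1/2}Y_t)\le8\theta\operatorname{tr}(Q_gX)+2\operatorname{tr}(Y_t-4\theta I)_+.$$

By (B.1) and Lemma B.1, for $\theta\le1$ the contribution of scale $g$ is at most

$$\frac1g\Big(8\theta G(g)+4\sum_{i:\lambda_i>\theta}\min\{\lambda_i,1/\theta\}\Big).\tag{B.2}$$

Put $i_g=k+\lfloor G(g)\rfloor+1$, $\varepsilon=\sqrt{g_0/g}$ and $\theta=\max\{\varepsilon,\lambda_{i_g}\}$. Since $i_g>k+N_1$, we have $\lambda_{i_g}<1$, and so $\theta\le1$. Then

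$$\theta G(g)\le\varepsilon gG(1)+\kappa(g)+G(1).$$

Only indices $i<i_g$ occur in the sum in (B.2). That sum is therefore at most

$$\kappa(g)+(G(1)+N_1)/\varepsilon\le\kappa(g)+2g_0G(1)/\varepsilon.$$

Hence (B.2) is $O(\kappa(g)/g+\varepsilon G(1))$. Summing over $g\ge g_0$ gives $V_3\lesssim K+G(1)$. ∎

## Appendix C. Proofs of the Lower Bounds

Each proof constructs a random sequence of bounded length, independently of the algorithm. Given the past, the expected gain of the algorithm in a trial is $\operatorname{tr}(P_t\,\mathbb E[X_t\mid\text{past}])$. It suffices to ensure $\|x_t\|^2\le c$ and $\lambda\le c\mu$ for a universal constant $c$, because dividing all instances by $c$ divides the regret by $c$. The coordinate vectors are denoted by $\mathbf e_1,\dots,\mathbf e_n$.

### C.1 Proof of Theorem 4.1

Write $n_q=n-q+1$. Suppose that $i\le k$ and $a_1,\dots,a_i\in[0,1]$ satisfy

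$$a_q+\sum_{q<q'\le i}a_{q'}/n_{q'}\le2\mu_q\qquad(q\le i).\tag{C.1}$$

We claim that $\mathcal R^*_{\rm diag}(\mu)\gtrsim m\sum_{q\le i}a_q/n_q$.

Fix a large integer $J$. The sequence has $i$ epochs, and each epoch marks one new coordinate. Epoch $q$ lasts at most $Jn$ trials. Let $\varepsilon_q=1/(Jn_q)$. In each trial, draw a coordinate $c$ uniformly from all $n$.

- If $c$ is marked, play $\varepsilon_qa_q\mathbf e_c\mathbf e_c^\top$.
- If $c$ is unmarked, then with probability $\varepsilon_q$ play $a_q\mathbf e_c\mathbf e_c^\top$, mark $c$ and end the epoch. Otherwise play 0.

If the epoch runs out of trials, mark any unmarked coordinate.

The mean instance is $(\varepsilon_qa_q/n)I$, so every algorithm has expected loss $m\varepsilon_qa_q/n$ per trial. Each trial ends the epoch with probability $1/(Jn)$, so the expected length is at least $Jn/2$. The expected loss in the epoch is thus at least $ma_q/(2n_q)$. The comparator has loss zero, since at most $k$ coordinates are used.

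To enforce the budget, stop the sequence as soon as a coordinate is drawn more than $2J$ times in one epoch, without playing that trial. The $q$-th marked coordinate then has total at most $4\mu_q$, by (C.1). The probability of stopping tends to zero as $J\to\infty$, while the total trace is always at most $k(n+1)$. So stopping changes the expected loss by $o(1)$, and the claim follows.

If $E\le4m$, take $i=\lceil k/2\rceil$ and $a_q=\min\{\mu_q,1\}$. Then (C.1) holds, and the regret is $\Omega(\frac mnG(1))$. Also $E=-m\ln(1-y)$, where $y=\frac1n\sum_{q\le k}(1-e^{-\mu_q})\le1-e^{-4}$. Hence $E\lesssim my\le\frac mnG(1)$.

If $\beta=E/m>4$, let $i$ be the number of indices $q\le k$ with $\mu_q>\beta/2$. The definition of $E$ gives $(n-i)e^{-\beta/2}\le ne^{-\beta}$. Therefore

$$h=\sum_{q\le i}\frac1{n_q}\ge\ln\frac n{2(n-i)}\ge\frac\beta2-\ln2\ge\frac\beta4.$$

Take $a_q=\beta/(4h)\le1$ for all $q\le i$. The left side of (C.1) is at most $1+\beta/4\le\mu_q$, and the regret is $\Omega(m\beta)=\Omega(E)$. ∎

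### C.2 Proof of Theorem 4.2

A *round of size $b$* on $N\ge2$ active coordinates consists of $Nb$ trials. Each trial hits a uniformly random active coordinate $c$ with the instance $\mathbf e_c\mathbf e_c^\top$. We use three facts for integers $b\ge1$.

(i) The algorithm gains at most $kb$ in expectation. This remains true if some hits are replaced by 0.

(ii) For two fixed active coordinates, the larger hit count has mean at least $b+\frac38\sqrt b$, and the smaller has mean at most $b-\frac38\sqrt b$. Indeed, their difference $\delta$ has $\mathbb E\delta^2=2b$ and $\mathbb E\delta^4\le14b^2$. Hölder's inequality gives

$$\mathbb E|\delta|\ge(\mathbb E\delta^2)^{3/2}/(\mathbb E\delta^4)^{1/2}\ge\tfrac34\sqrt b.$$

(iii) A binomial variable $Y$ with mean at most $b$ satisfies $\mathbb E(Y-4b)_+\le\mathbb Ee^{Y-4b-1}\le e^{-2b-1}$.

**Scales with $N(s)\ge2k$.** Let $b_1,\dots,b_L\ge0$ be integers, where $k2^L\le n$, such that

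$$\sum_{l'\ge l}b_{l'}\le4\mu_{k2^l}\qquad(1\le l\le L).\tag{C.2}$$

Start with $k2^L$ active coordinates. For $l=L,\dots,1$, pair the active coordinates and play a round of size $b_l$. Replace the hits on a coordinate beyond its first $4b_l$ by 0. From each pair keep the coordinate that was drawn more often, breaking ties at random.

A coordinate whose last round is $l$ has total at most $16\mu_{k2^l}$, and only $k2^l$ coordinates reach that round. Hence $\lambda\le16\mu$.

The comparator uses the $k$ survivors. The pairs of round $l$ that they come from are determined by later rounds, independently of the counts in round $l$. If $b_l\ge1$, then by (ii) and (iii) each survivor has expected gain at least

$$b_l+\tfrac38\sqrt{b_l}-2e^{-3}\ge b_l+\tfrac14\sqrt{b_l}$$

in that round. By (i), the expected regret is at least

$$\frac k4\sum_l\sqrt{b_l}.\tag{C.3}$$

Let $L_s=\lfloor\log_2(N(s)/k)\rfloor\ge1$. Then $f(s,N(s))\asymp k\min\{s,\sqrt{sL_s}\}$, and $L_s\ge l$ holds exactly when $\mu_{k2^l}\ge s$. We apply the construction twice.

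For the scales with $s\ge L_s$, take $b_l=\max\{\lceil s/L_s\rceil:s\ge L_s\ge l\}$, with $b_l=0$ if there is no such scale. Condition (C.2) holds because $\sum_{l'\ge l}b_{l'}\le\sum_{s:L_s\ge l}2s$. The ratio $s/L_s$ at least doubles from one scale to the next, so

$$\sum_{s\ge L_s}\sqrt{sL_s}=\sum_l\ \sum_{s:\,s\ge L_s\ge l}\sqrt{s/L_s}\lesssim\sum_l\sqrt{b_l}.$$

The scales with $s<L_s$ contribute $O(ks^*)$ to $F$, where $s^*$ is the largest of them. Taking $L=s^*$ and $b_l=1$ satisfies (C.2) and gives regret at least $ks^*/4$.

**Scales with $k<N(s)<2k$.** Those below $s_0$ contribute at most $2d\min\{\mu_k,s_0\}\lesssim E$ to $F$.

Group the others by the largest power of two $j\le N(s)-k$, and keep the largest scale of each group. This gives scales $s_1<\dots<s_p$, all at least $s_0$, and powers of two $k>j_1>\dots>j_p$ with $\mu_{k+j_a}\ge s_a$. Within group $a$ we have $f(s,N(s))\le2f(s,k+j_a)$. By Lemma 3.1(a), the groups contribute $O(\sum_af(s_a,k+j_a))$ to $F$. Put $j_{p+1}=0$.

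The sequence has $p$ phases. Phase $a$ starts by randomly shuffling its $k+j_a$ active coordinates. Let

$$L=\min\{s_a,\lfloor\log_2(1+k/j_a)\rfloor\},\qquad b=\lfloor s_a/L\rfloor.$$

Form $j_a-j_{a+1}\ge j_a/2$ disjoint groups of $2^L$ coordinates. Play $L$ rounds of size $b$ on *all* active coordinates. In each group, run a knockout tournament in which the coordinate with the smaller count in the current round advances. At the end of the phase, deactivate the last remaining coordinate of each tournament.

By (ii) and the independence of the rounds, a deactivated coordinate has expected count at most $Lb-\frac38L\sqrt b$ in the phase. So the $k+j_{a+1}$ other coordinates have expected total at least $(k+j_{a+1})Lb+\frac3{16}j_aL\sqrt b$. Because of the shuffles, the $k$ final survivors are a uniformly random subset of them, independent of the counts so far. Their expected count in the phase is thus at least

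$$kLb+\tfrac3{32}j_aL\sqrt b=kLb+\Omega(f(s_a,k+j_a)).$$

By (i), the algorithm gains at most $kLb$.

Finally, replace the hits on a coordinate beyond its first $4s_a$ in phase $a$ by 0, without changing the tournaments. A coordinate whose last phase is $a$ has total at most $8s_a\le8\mu_{k+j_a}$, so $\lambda\le8\mu$. By (iii), the replacement costs the comparator at most

$$2k\sum_ae^{-2s_a}\lesssim ke^{-s_0}\le d\lesssim E.$$

The last step uses $\mu_k\ge s_0$, which holds if $p\ge1$.

Altogether, $F\lesssim\mathcal R^*_{\rm diag}(\mu)+E$. Theorem 4.1 completes the proof. ∎

### C.3 Proof of Theorem 4.3

If $k>n/2$, then $K\le2m\min\{\mu_k,1\}\lesssim E$, and Theorem 4.1 applies. So let $k\le n/2$.

List the integer pairs $(i,c)$ with $1\le i\le k$ and $1\le c\le\mu_i$ in order of increasing $c$. Let $(i_t,c_t)$ be the $t$-th pair, and let $a_t=\min\{\mu_{k+t},1\}$. The number of trials $T$ is the smaller of $\lceil m/2\rceil$ and the length of the list.

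We maintain orthonormal eigenvectors $v_1,\dots,v_k$ of the covariance matrix, with eigenvalues $y_1,\dots,y_k$. Initially $v_i=\mathbf e_i$ and $y_i=0$. In trial $t$, let $i=i_t$. Draw a random sign $\xi$, draw $\mathbf e$ uniformly from the unused vectors among $\mathbf e_{k+1},\dots,\mathbf e_n$, and play

$$x_t=v_i+\xi\sqrt{a_t}\,\mathbf e.$$

At least $T$ vectors are unused, so the expected gain of the algorithm is at most $1+a_tk/T$. Its total is at most $T+ka_1\le T+G(1)$.

The covariance matrix changes only on the invariant plane spanned by $v_i$ and $\xi\mathbf e$, where it becomes

$$\begin{pmatrix}y_i+1&\sqrt{a_t}\\ \sqrt{a_t}&a_t\end{pmatrix}.$$

The larger eigenvalue $y$ lies in $[y_i+1,\,y_i+1+a_t]$ and solves $(y-y_i-1)(y-a_t)=a_t$. Hence $y\ge y_i+1+a_t/(y_i+1)$, and the smaller eigenvalue is at most $a_t$. Replace $y_i$ and $v_i$ by $y$ and its eigenvector. The other eigenvector is orthogonal to all later instances.

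Before trial $t$ we have $y_{i_t}+1\le2c_t$. At the end, $y_i\le2\mu_i$, and the eigenvalue left behind in trial $t$ is at most $\mu_{k+t}$. So $\lambda\le2\mu$. The comparator gains at least $\sum_iy_i$, and the expected regret is at least

$$\sum_{t\le T}\frac{a_t}{2c_t}-G(1).\tag{C.4}$$

At least $G(s)-G(1)$ pairs of the list have $c\le s$. The sum of $a_t$ over these pairs is therefore at least $\kappa(s)-G(1)$. Restricting to $t\le\lceil m/2\rceil$ keeps at least half of that sum, because $a_t$ is nonincreasing and vanishes for $t>m$. Since $1/c\ge\frac12\sum_{s\in\mathcal D,\,s\ge c}1/s$, the bound (C.4) is at least $K/8-2G(1)$. Finally, $G(1)\lesssim E\lesssim\mathcal R^*(\mu)$. ∎

## Appendix D. Proof of Theorem 4.6

**Upper bound.** Run Spectral Ramp with rank $k+r\le2k$, and evaluate (1.3) for this rank. Let $y=\lambda_{k+r}$. By Theorem 3.4, the regret against rank $k$ is at most $c\,\Psi(\lambda)-ry$ for a universal constant $c$.

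Put $s_*=k^2/r^2$. Since $\operatorname{tr}C_T\le T$,

$$N(s)\le\min\{n,T/s\}\le k\Gamma\max\{1,s_*/s\}.$$

We have $f(s,N)\lesssim k\sqrt{s\ln(2+N/k)}$, and scales above $y$ contribute nothing to $F$. Hence

$$F\lesssim k\sqrt{\ln\Gamma}\,\big(\sqrt{s_*}+\sqrt y\big).$$

Also $E\le2k$ and $\kappa(s)\le\min\{2ks,n,T\}$. Therefore $E+K\lesssim k\ln(\Gamma s_*)\lesssim(k^2/r)\ln\Gamma$. The upper bound follows because $c'k\sqrt{y\ln\Gamma}-ry\le c'^2k^2\ln\Gamma/(4r)$ for every constant $c'$.

**Lower bound.** Suppose that $r\le k/8$. Use the first construction of Appendix C.2 with $L=\lfloor\log_2\Gamma\rfloor$ and $b_l=b=\lfloor k^2/(64r^2)\rfloor$. It needs $k2^L\le n$ coordinates and at most $2k2^Lb\le T$ trials. The extra dimensions earn at most $rb$ per round. By (C.3), the regret is at least

$$L\big(k\sqrt b/4-rb\big)\ge Lk\sqrt b/8\gtrsim(k^2/r)\ln\Gamma.$$

Suppose that $r>k/8$. Use the construction of Appendix C.3 with $a_t=1$ and $c_t=\lceil t/k\rceil$, for $T'=\min\{T,\lceil m/2\rceil\}\ge k\Gamma/4$ trials. An algorithm of rank at most $2k$ gains at most $T'+2k$. The comparator gains at least $T'+\frac k2\ln(T'/k)$. After halving the instances, the regret is $\Omega(k\ln\Gamma)=\Omega((k^2/r)\ln\Gamma)$ for large $\Gamma$.

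In both cases, the remaining trials are filled with zeros. ∎

## Appendix E. Proof of Lemma 3.1

(a) Both $j$ and $jH$ are nondecreasing in $N$, because $j\ln(1+k/j)$ increases with $j$. The other statements follow from the definitions.

(b) Write $E=-m\ln(1-y)$ with $y=\frac1n\sum_{i\le k}(1-e^{-\lambda_i})$. Then $(1-e^{-1})G(1)\le ny\le G(1)$. Since $1-y\ge m/n$, we have $my\le E\le my/(1-y)\le ny$.

(c) For $k\le n/2$ we have $s_0=4$, and the claim follows from (b). For $k>n/2$, let $h=\ln(n/m)\ge\ln2$, so that $s_0\lesssim h$. Then $E\ge m\,\omega(\lambda_k)$, where

$$\omega(x)=-\ln\big(e^{-h}+(1-e^{-h})e^{-x}\big).$$

This function is concave and increasing, with $\omega(0)=0$ and $\omega(h)=h-\ln(2-e^{-h})$. By concavity, the ratio $\ln(2-e^{-h})/h$ decreases in $h$, and it is below $2/3$ at $h=\ln2$. So $\omega(h)\ge h/3$, and $E\ge\frac m3\min\{\lambda_k,h\}$.

(d) We have $\ln(1+x)\le\min\{x,1\}+\#\{s\in\mathcal D:s\le x\}$. Sum this over $x=\lambda_l$ for $k<l\le2k$. The first terms total at most $d\min\{\lambda_k,1\}\lesssim E$. Scale $s$ is counted $\min\{k,(N(s)-k)_+\}\lesssim f(s,N(s))$ times. ∎
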